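# Which First-Order Methods Provably Learn Representations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that gradient-based meta-learning recovers a shared representation have treated one algorithm at a time, and have credited its success to an inner loop that adapts the model to each task. We give a criterion for a whole class of methods: those whose iterates are fixed linear combinations of past stochastic gradients, run on a stream of tasks whose boundaries need not be known. For small step sizes, the outcome is decided by the signs of two explicit numbers, $a_0$ and $\kappa_0$, computed from the method's weights and the stream's autocorrelation. From a random start, a linear network of the correct width recovers the task subspace if and only if $a_0>0$. A wider network concentrates on that subspace if $\kappa_0>0$, under a regularity condition, and fails to do so if $\kappa_0<0$. For any smooth network with whitened features, every such method follows the gradient flow of the multi-task objective with optimal per-task heads, at an explicit signed speed. In particular, SGD with one head and one sample per step learns nonlinear multi-index representations in polynomial time whenever tasks persist from one step to the next with positive probability.

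## 1 Introduction

A learner that has found the features common to many tasks can solve a new task from few examples. MAML [7] appears to find such features [16], although its objective never mentions them. Collins, Mokhtari, Oh and Shakkottai [2] proved this for two-layer linear networks and offered an explanation. The inner loop fits a different head to each task in a diverse batch, and these heads pull the representation in all the relevant directions. Their baseline without an inner loop fails in experiments.

This identifies a sufficient mechanism, but not which of its ingredients are needed. It also says nothing about a learner that sees one task at a time, is never told when the task changes, and uses an ordinary optimizer. We therefore ask:

> *Which first-order methods learn a shared representation, and what separates them from those that do not?*

**Main contributions.** We answer this question, in the small-step regime, for methods that are linear in past gradients. To each method and task stream we attach a *tracking index* $a_0$ and a *growth index* $\kappa_0\le a_0$.

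- The sign of $a_0$ decides whether the features turn toward the tasks (Theorem 1).
- The sign of $\kappa_0$ decides whether the useful features grow or fade. This is what matters in a wide network (Theorem 2).
- For arbitrary smooth architectures with whitened features, all these methods perform multi-task learning, at a speed set by the tracking index (Theorem 3). This gives global convergence for nonlinear multi-index tasks (Theorem 4).

| Method | $a_0$ | $\kappa_0$ |
|---|---|---|
| Any method, shuffled tasks | $0$ | $\le 0$ |
| SGD | $\frac{\pi}{1-\pi}$ | $-\frac12$ |
| Heavy-ball momentum $\mu\in(-1,1)$ | $\frac{\pi}{(1-\pi)(1-\mu\pi)}$ | $-\frac{1+\mu\pi}{2(1-\mu)(1-\mu\pi)}$ |
| Optimistic gradient descent [6] | $\pi+\frac{\pi}{1-\pi}$ | $\pi-\frac12$ |
| SGD with head decay factor $\mu\in[0,1)$ | $\frac{\pi}{1-\mu\pi}$ | $\frac{\pi}{1-\mu\pi}$ |
| Lookahead [21], window $H$ | $(1-\eta)A+\frac{\eta\pi}{1-\pi}$ | $(1-\eta)A-\frac\eta2$ |
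| FO-MAML, FO-ANIL | $1$ | $1-\frac{\eta}{2n}$ |
| Reptile, FedAvg, $H$ local steps | $\frac{H-1}{2}$ | $\frac{H-1}{2}-\frac{\eta H}{2n}$ |

*Table 1. In rows 2–6, the task is kept with probability $\pi<1$ at each step and redrawn otherwise. The last two rows draw $n$ tasks per round. The ratio of outer to inner step size is $\eta>0$, and $A=\sum_{j=1}^{H-1}(1-j/H)\pi^j$.*

Inner loops, task boundaries and diverse batches are thus all dispensable. SGD on an unshuffled stream learns the subspace in a narrow network. In a wide network it fails, and no choice of momentum repairs it. Optimistic gradient descent succeeds there when $\pi>1/2$ and fails when $\pi<1/2$.

**Related work.** The closest results concern individual episodic algorithms. Saunshi et al. [18] analyze Reptile for a one-dimensional representation. The analysis in [2] assumes the correct width, a warm start, and batches that span all task directions. Collins et al. [3] treat FedAvg at the correct width, with population gradients and many clients per round. Yüksel et al. [20] allow overparameterization for FO-ANIL, with infinitely many tasks per step and isotropic task covariance. Collins et al. [4] study ReLU networks with task-specific heads. Our bounds on step sizes and total samples are cruder than those of [2], which also covers second-order updates and uncentered tasks.

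Meta-learning without task boundaries has been pursued through purpose-built algorithms [9]. Sandbrink et al. [17] found that fast, regularized upper layers produce task-specific structure under blocked training. The ideas that temporal persistence can drive feature learning [8], and that Reptile rewards agreement between successive gradients [14], are older. To our knowledge, no earlier work gives a criterion for a class of optimizers.

Our proofs use the ODE method of stochastic approximation [13], Oja's flow [15], and the view of small initialization as a spectral method [19]. From [2] we take the observation that the irrelevant part of the representation is multiplied on the right by a matrix built from the heads. The analysis of the limiting flow in Theorem 4 follows Bietti, Bruna and Pillaud-Vivien [1].

**Notations.** $\mathcal O^{d\times k}$ is the set of $d\times k$ matrices with orthonormal columns, and $\|\cdot\|$ is the Euclidean or spectral norm. Positive constants $K,c,c_i$ may depend on the method, on $k$, on the constants in our assumptions, and on parameters declared fixed. They never depend on the dimension $d$, the width $p$ of a linear network, the batch size $m$, or the accuracy $\delta\in(0,1/2)$.

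## 2 Problem Formulation

At step $t\ge0$ the learner receives $m$ fresh examples
$$y_{t,j}=\langle\theta_{t,j},F_*(x_{t,j})\rangle+z_{t,j},\qquad j=1,\dots,m.$$
The ground-truth representation $F_*$ takes values in $\mathbb R^k$, and $\mathbb E F_*F_*^\top=I$. The inputs are i.i.d. The noises are i.i.d., centered and sub-Gaussian. Inputs, noises and the task sequence $(\theta_{t,j})$ are mutually independent. A batch may mix tasks, and we write $\theta_t=\frac1m\sum_j\theta_{t,j}$.

**Assumption 1 (Task stream).** We have $\|\theta_{t,j}\|\le K$. There are a matrix $C_*\succ0$, a period $\tau$, and a symmetric kernel $\rho(t,s)=\rho(t+\tau,s+\tau)$ with $\rho(t,t)=1$ and $|\rho(t,s)|\le Ke^{-c|t-s|}$, such that for $t_0\le s\le t$,
$$\big\|\mathbb E[\theta_t\theta_s^\top\mid\text{tasks before }t_0]-\rho(t,s)C_*\big\|\le Ke^{-c(s-t_0)}.$$

So the tasks are centered, and they need to be diverse only in the long run. Let $c_{\min}$ and $c_{\max}$ be the extreme eigenvalues of $C_*$. Three standard schedules for drawing from a bounded, centered distribution satisfy the assumption:

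- independent draws, with $\rho(t,s)=1_{t=s}$;
- the Markov stream of Table 1, with $\rho(t,s)=\pi^{|t-s|}$;
- episodes of fixed length, with $\rho=1$ within an episode and $0$ otherwise.

The model is $\langle w,\Phi_\varphi(x)\rangle$, with body parameters $\varphi$ and a single head $w\in\mathbb R^p$. Its loss at step $t$ is
$$\mathcal L_t(\varphi,w)=\frac1{2m}\sum_j\big(y_{t,j}-\langle w,\Phi_\varphi(x_{t,j})\rangle\big)^2.$$

In the *linear setting*, $x\in\mathbb R^d$ is sub-Gaussian with $\mathbb E xx^\top=I$. The ground truth is $F_*(x)=B_*^\top x$ with $B_*\in\mathcal O^{d\times k}$. The features are $\Phi_B(x)=B^\top x$ with $B\in\mathbb R^{d\times p}$ and $k\le p\le d$. Put $C=B_*C_*B_*^\top$, and let $B_{*,\perp}$ be an orthonormal basis of $\operatorname{col}(B_*)^\perp$.

**Definition 1 (Principal angle distance).** If $\Pi$ is the orthogonal projector onto $\operatorname{col}(B)$, then $\operatorname{dist}(B,B_*)=\|(I-\Pi)B_*\|$.

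## 3 Algorithms

A *linear first-order method* evaluates its gradients at the points
$$w_t=-\alpha_w\sum_{s<t}h(t,s)\nabla_w\mathcal L_s(\varphi_s,w_s),\qquad \varphi_t=\varphi_0-\alpha_\varphi\sum_{s<t}h'(t,s)\nabla_\varphi\mathcal L_s(\varphi_s,w_s).$$
The scalar weights are $\tau$-periodic, like $\rho$, and they settle:
$$|h(t,s)-\eta_s|+|h'(t,s)-\beta_s|\le Ke^{-c(t-s)},\qquad \eta_s,\beta_s\ge0.$$
We assume that the mean $\bar\beta$ of $\beta_s$ over a period is positive. For a periodic sequence, write $\operatorname{Av}_t X_t=\sum_{t=0}^{\tau-1}\beta_tX_t/(\tau\bar\beta)$.

**Methods without episodes.** Let $j=t-s$. SGD has $h=1$, and heavy ball has $h=(1-\mu^j)/(1-\mu)$. Optimistic gradient descent has $h=1+1_{j=1}$. In these three cases $h'=h$. Head decay has $h=\mu^{j-1}$ and $h'=1$.

**Episodic methods.** List the gradient evaluations of a round one after another.

- In FO-MAML, a support gradient has weight $1$ at the next step only. A query gradient has weight $\eta/n$ from the next round on.
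- FO-ANIL is the same, except that support gradients have $h'=0$.
- In Reptile and FedAvg, a gradient has weight $1$ during the rest of its own task, and weight $\eta/n$ from the next round on. Lookahead is this rule with $n=1$, run without regard to task boundaries.

### 3.1 Role of Task Order

Both indices come from running the head's update rule on a scalar problem. Let $(\xi_t)_{t\in\mathbb Z}$ be a centered Gaussian sequence with covariance $\rho$. With step size $\lambda$ and losses $\frac12(\xi_t-\cdot)^2$, the rule produces predictions $\lambda u_t$, where $u=h(\xi-\lambda u)$. Viewing $h$ as a strictly lower triangular matrix, we get
$$u_t=\sum_{s<t}\Gamma_\lambda(t,s)\xi_s,\qquad \Gamma_\lambda=(I+\lambda h)^{-1}h.$$
Each entry of $\Gamma_\lambda$ is a polynomial in $\lambda$. The method is *stable at $\lambda$* if $\Gamma_\lambda(t,s)$ decays exponentially in $t-s$. For such $\lambda$, define
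$$a(\lambda)=\operatorname{Av}_t\mathbb E[\xi_tu_t],\qquad q(\lambda)=\lambda\operatorname{Av}_t\mathbb E[u_t^2],\qquad \kappa(\lambda)=a(\lambda)-q(\lambda).$$
Thus $a(\lambda)>0$ means that predictions correlate with the current target. The stronger condition $\kappa(\lambda)>0$ means that they correlate with their own residuals, so scaling them up would reduce the error.

Every method is stable for small $\lambda>0$ (Lemma 1). As $\lambda\to0$, the functions $a$ and $\kappa$ converge to
$$a_0=\operatorname{Av}_t\sum_{s<t}h(t,s)\rho(t,s),\qquad \kappa_0=a_0-\frac{\sum_{s=0}^{\tau-1}\sum_{s'\in\mathbb Z}\eta_s\eta_{s'}\rho(s,s')}{2\sum_{s=0}^{\tau-1}\eta_s},\tag{1}$$
where $0/0=0$. Substituting the weights above gives Table 1.

**Comparison with shuffled data.** When $h$ and $\rho$ depend only on the lag $j$, and $h_j\to h_\infty$, equation (1) becomes
$$a_0=\sum_{j\ge1}h_j\rho_j,\qquad \kappa_0=\sum_{j\ge1}(h_j-h_\infty)\rho_j-\frac{h_\infty}{2}.$$
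Shuffling removes both sums. On a positively correlated stream, $\kappa_0>0$ requires that some gradient temporarily receive more weight than it will finally keep. An inner loop is one way to arrange this.

**Technical challenges.** The head never converges, and it mixes more slowly as the features become small. The sampling noise depends on the head, and in the linear setting it has $d$ dimensions while $m$ is constant. Finally, the averaged linear dynamics multiply $B$ on both sides by noncommuting matrices, so the singular values of $B_*^\top B$ need not be monotone.

## 4 Main Results

We begin with the linear setting. Both layers use the same step size $\alpha$. The initialization is $B_0=\sqrt{\lambda_0/\alpha}\,Q$, with $Q$ uniform on $\mathcal O^{d\times p}$.

**Theorem 1 (Correct width).** *Let $p=k$ and $m\ge1$.*

*(a) If $a_0>0$, there are constants $c_1,c_2,c_3$ with the following property. For*
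$$\lambda_0=(\delta/d)^{c_1},\qquad \alpha\le(\delta/d)^{c_2},\qquad t=\lfloor c_3\alpha^{-2}\log(d/\delta)\rfloor,\tag{2}$$
*we have $\operatorname{dist}(B_t,B_*)\le\delta$ with probability at least $1-\delta$.*

*(b) If $a_0\le0$, fix any $T>0$. Take $\lambda_0$ small enough, and then $\alpha$ small enough. With probability at least $1-\delta$, we have $\operatorname{dist}(B_t,B_*)\ge\operatorname{dist}(B_0,B_*)-\delta$ for all $t\le T\alpha^{-2}$.*

For a wide network, containing the task subspace is not enough, since this holds trivially at $p=d$. The weights must concentrate on it. They must also stop growing before the head becomes unstable, which is the purpose of the next definition.

**Definition 2 (Regularity).** Suppose $\kappa_0>0$. Let $(0,\lambda_*)$ be the largest interval of this form on which the method is stable and $\kappa(\lambda)>0$. The method is *regular* if $\lambda_*<\infty$ and $\kappa(\lambda)\to0$ as $\lambda\uparrow\lambda_*$.

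Every method in Table 1 is regular when $\kappa_0>0$. So is every method with $\kappa_0>0$ and all $\beta_s>0$ on a Markov stream (Lemma 2). In the next theorem we allow an optional weight decay $\frac{\alpha\omega}2\|B\|_F^2$ in each loss, with $\omega\in[0,1]$.

**Theorem 2 (Any width).** *Let $k\le p\le d$.*

*(a) Suppose $\kappa_0>0$ and the method is regular. Fix $\ell\in(0,\lambda_*)$ and a sufficiently small $\omega>0$. If the method is stable at $\lambda_*$, then $\omega=0$ is also allowed. There are constants $m_0,c_1,c_2,c_3$ such that, for $m\ge m_0$ and the choices (2), with probability at least $1-\delta$,*
$$\alpha\|B_{*,\perp}^\top B_t\|_F^2\le\delta,\qquad \ell I\preceq\alpha B_*^\top B_tB_t^\top B_*\preceq(\lambda_*+\delta)I.$$

*(b) Suppose $\kappa_0<0$ and $\lambda_0\le c/d$. Fix any $m$, $\omega$ and $T>0$, and let $\bar t=\lfloor T\alpha^{-2}\rfloor$. For all small enough $\alpha$, with probability at least $1-\delta$,*
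$$\max_{t\le\bar t}\alpha\|B_t\|^2\le2\lambda_0,\qquad \frac1{\bar t}\sum_{t<\bar t}\frac{\|B_*^\top B_t\|_F^2}{\|B_t\|_F^2}\le K\Big(\frac1p+\frac1m\Big).$$

In case (a), the network discovers $k$ by itself, and $\alpha B_tB_t^\top$ is close to $\lambda_*B_*B_*^\top$ when $\ell$ is close to $\lambda_*$. The batch size is independent of both $d$ and $p$. For FO-ANIL with $\eta<2$ we have $\lambda_*=1$, which recovers the implicit normalization observed in [2]. Among the methods in Table 1, only FO-MAML and FO-ANIL need $\omega>0$ in our proof.

In case (b), the features never grow. For large $p$ and $m$, the task subspace also holds only a small share of the weight on average, so rescaling the network does not help.

### 4.1 Nonlinear results

Call the features *whitened* if $\mathbb E\,\Phi_\varphi\Phi_\varphi^\top=I$ for every admissible $\varphi$. Any body with nondegenerate features can be whitened by a final layer that multiplies by the inverse square root of their second moment. This is the population version of decorrelated batch normalization [10], and gradients pass through the layer. Define
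$$\mathcal L_{\rm MT}(\varphi)=\tfrac12\,\mathbb E_\theta\min_w\mathbb E_x\big(\langle\theta,F_*(x)\rangle-\langle w,\Phi_\varphi(x)\rangle\big)^2,\qquad \mathbb E\theta\theta^\top=C_*.$$
This is the objective of a learner that knows the task identities and fits every head exactly. Equivalently, it is the ANIL objective with unlimited inner steps and samples.

**Theorem 3 (Any whitened network).** *Let the method be stable on $(0,\Lambda]$, and let $\alpha_\varphi=\varepsilon$. Suppose $F_*$ is bounded. On a bounded open parameter set $\Omega$, suppose that $\Phi_\varphi$ is whitened, and that it and its first two derivatives in $\varphi$ are bounded. Constants may depend on the network and on $\Lambda$.*

*(a) Let $\alpha_w=\lambda\le\min(\Lambda,cm)$. Let $\varphi(\cdot)$ start at $\varphi_0$, solve*
$$\dot\varphi=-\lambda\,a(\lambda)\,\nabla\mathcal L_{\rm MT}(\varphi),\tag{3}$$
*and remain in $\Omega$ on $[0,T]$. Then $\max_{\bar\beta\varepsilon t\le T}\|\varphi_t-\varphi(\bar\beta\varepsilon t)\|\to0$ in probability as $\varepsilon\to0$.*

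*(b) Suppose instead that $\alpha_w=1$ and that the features are multiplied by a scalar $g>0$, trained as part of the body. Put $\lambda=g^2$. As $\varepsilon\to0$ and $m\to\infty$, the pair $(\varphi,\lambda)$ converges in the same sense to the solution of (3) coupled with*
$$\dot\lambda=2\lambda\,\kappa(\lambda)\,E(\varphi),\qquad E=\operatorname{tr}C_*-2\mathcal L_{\rm MT}\ge0,$$
*as long as that solution remains in $\Omega\times(0,\Lambda)$.*

Part (a) does not require the head to fit any task. Tasks may change at almost every step, and the body still follows the multi-task trajectory. The method and the stream affect only the speed and its sign.

Part (b) shows that the growth index also matters in nonlinear networks. If $\kappa_0>0$, a small gain $\lambda$ increases. If $\kappa_0<0<a_0$ and $\lambda(0)$ is small, then $E$ is nondecreasing and $\dot\lambda\le-|\kappa_0|E(\varphi_0)\lambda$. Learning then stalls after gradient-flow time $O(\lambda(0)/E(\varphi_0))$.

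**Corollary 1 (Any input distribution).** *Let $\psi(x)\in\mathbb R^D$ be a bounded feature map with $\Sigma=\mathbb E\psi\psi^\top\succ0$, whose span contains the components of $F_*$. Let $\Phi_B=(B^\top\Sigma B)^{-1/2}B^\top\psi$. If $a(\lambda)>0$, the flow (3) drives $\mathcal L_{\rm MT}$ to zero from almost every $B_0\in\mathcal O^{D\times k}$.*

Our last result is a finite-time guarantee for a network whose trained weights sit inside the nonlinearity.

**Assumption 2 (Multi-index tasks).** The input is $x\sim\mathcal N(0,I_d)$. The components of $F_*$ are fixed polynomials of degree at most $L$ in $B_*^\top x$, where now $B_*\in\mathcal O^{d\times r}$. There is no direction of $\mathbb R^r$ along which all of them are constant.

The network is $\Phi_B(x)=\mathrm{He}\big((B^\top B)^{-1/2}B^\top x\big)$. Here $\mathrm{He}$ lists the orthonormal Hermite polynomials of degree at most $L$ in $r$ variables, and $B_0$ is uniform on $\mathcal O^{d\times r}$. These features are whitened without estimating any statistics.

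**Theorem 4 (Multi-index tasks).** *Suppose Assumption 2 holds and the method is stable on $(0,\Lambda]$. Fix $\alpha_w=\lambda\le\min(\Lambda,cm)$, where $c$ does not depend on $\lambda$, and let $\alpha_\varphi=\varepsilon$.*

*(a) If $a(\lambda)>0$, there are constants $c_1,c_2$ such that, for $\varepsilon\le(\delta/d)^{c_1}$ and $t=\lfloor(d/\delta)^{c_2}/\varepsilon\rfloor$, we have $\operatorname{dist}(B_t,B_*)\le\delta$ with probability at least $1-\delta$.*

*(b) If $a(\lambda)\le0$, fix any $T>0$ and take $\varepsilon$ small enough. With probability at least $1-\delta$, we have $\operatorname{dist}(B_t,B_*)\ge\operatorname{dist}(B_0,B_*)-\delta$ for all $t\le T/\varepsilon$.*

For SGD on a Markov stream with any $\pi\in(0,1)$, part (a) applies with $m=1$ and a small constant $\lambda$.

## 5 Proof sketch

**The mean flow.** For small step sizes, the body is nearly constant while the head mixes. In the eigenbasis of the feature second moment, the head's response to the tasks splits into copies of the scalar problem of Section 3.1. In the linear setting, $b=\sqrt\alpha B$ then obeys
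$$\dot b=C\,b\,a(b^\top b)-b\,\Psi,\qquad\Psi\succeq0,$$
where $\Psi$ is the second moment of the rescaled head, plus weight decay. We never compute the sampling noise's contribution to $\Psi$. We only use that it is positive semidefinite with norm $O(1/m)$.

**Direction.** The term $b\Psi$ cannot change $\operatorname{col}(b)$. For small $b$, the column space therefore follows Oja's flow at speed $a_0$. With whitened features, the corresponding term vanishes for any architecture, and what remains is a gradient.

**Scale.** Let $\lambda_i$ and $\lambda_i^\perp$ be the squared singular values of $b$ and $B_{*,\perp}^\top b$, in decreasing order. The derivative of $\sum_i\log\lambda_i$ involves only $\kappa(\cdot)$ and the noise, but it pays for noise in all $p$ directions. We use instead
$$\mathcal D=\sum_{i=1}^{p}\log\lambda_i-\sum_{i=1}^{p-k}\log\lambda_i^\perp .\tag{4}$$
The subtraction cancels the noise in all but $k$ directions. By interlacing, $\mathcal D$ is bounded above. It also increases at a constant rate until $\lambda_k$ is large, which proves Theorem 2(a).

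## 6 Conclusion

For linear first-order methods with small steps, representation learning is governed by a scalar tracking problem. Features turn toward the tasks when the head's predictions correlate with the current task. They grow when those predictions undershoot it.

Our results assume the square loss, fresh samples, and centered tasks with one autocorrelation shared by all directions. The polynomial exponents are not optimized and may depend on the conditioning of $C_*$. The boundary case $\kappa_0=0$ in Theorem 2, adaptive methods such as Adam, and global convergence for unwhitened nonlinear networks are not covered.

## A General Lemmas

**Lemma 1.** *The stable values of $\lambda>0$ form an open set containing an interval $(0,c)$. The functions $a$ and $q$ are locally Lipschitz on this set. If it contains $(0,\Lambda]$, then*
$$|\Gamma_\lambda(t,s)|\le Ke^{-c\lambda(t-s)}\qquad(0<\lambda\le\Lambda).\tag{5}$$
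*As $\lambda\to0$, we have $a(\lambda)=a_0+O(\lambda)$ and $\kappa(\lambda)\to\kappa_0$.*

*Proof.* On lower triangular kernels, use the submultiplicative norms $\|X\|_\vartheta=\sum_{j\ge0}e^{\vartheta j}\sup_t|X(t,t-j)|$. The identity $\Gamma_\lambda-\Gamma_{\lambda'}=(\lambda'-\lambda)\Gamma_\lambda\Gamma_{\lambda'}$ and a Neumann series give openness, locally uniform decay, and local Lipschitz continuity. By compactness, it remains to consider small $\lambda$.

Write $h=h^\infty+f$, where $h^\infty(t,s)=\eta_s1_{s<t}$. The kernel corresponding to $h^\infty$ is
$$\Gamma_\lambda^\infty(t,s)=\eta_s\prod_{s<j<t}(1-\lambda\eta_j).$$
Take $\vartheta=c\lambda$ with $c$ small. Then $\|\Gamma^\infty_\lambda\|_\vartheta\le K/\lambda$, so $f'=(I-\lambda\Gamma_\lambda^\infty)f$ has norm at most $K$. Since $I+\lambda h=(I+\lambda h^\infty)(I+\lambda f')$,
$$\Gamma_\lambda-\Gamma^\infty_\lambda=(I+\lambda f')^{-1}f'(I-\lambda\Gamma_\lambda^\infty).$$
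This also has norm at most $K$, which proves (5).

Next, $\Gamma_\lambda-h=-\lambda h\Gamma_\lambda$ has entries $O(\lambda(t-s))$. Summing against $\rho$ gives $a(\lambda)=a_0+O(\lambda)$.

Finally, replacing $\Gamma_\lambda$ by $\Gamma_\lambda^\infty$ changes $\sqrt\lambda u_t$ by $O(\sqrt\lambda)$ in $L^2$. Let $\bar\eta$ be the mean of $\eta_s$. The decay of $\rho$ then gives
$$\lambda\mathbb E u_t^2=\lambda\sum_{s<t}e^{-2\lambda\bar\eta(t-s)}\,\eta_s\sum_{s'\in\mathbb Z}\rho(s,s')\eta_{s'}+o(1).$$
Summing the geometric series over periods yields the fraction in (1). ∎

**Lemma 2.** *Suppose $\kappa_0>0$.*

*(i) If all $\beta_s>0$ and $\rho\succeq cI$, as for Markov streams, then the method is regular and stable at $\lambda_*$.*

*(ii) On episodes, Reptile and FedAvg are regular and stable at $\lambda_*$, and FO-MAML and FO-ANIL are regular.*

*Proof.* (i) On $(0,\lambda_*)$, the inequality $\kappa>0$ and Cauchy–Schwarz give $\operatorname{Av}_t\mathbb E(\lambda u_t)^2\le1$. Hence $\lambda^2\sum_s\Gamma_\lambda(t,s)^2\le K$ for all $t$. The first nonzero diagonal of $\Gamma_\lambda$ equals that of $h$, so $\lambda_*<\infty$. By Fatou's lemma, the rows of $\Gamma_{\lambda_*}$ are square summable.

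Group time into periods. The $\tau\times\tau$ generating function of $h$ is meromorphic in a disc of radius greater than one, and hence so is that of $\Gamma_{\lambda_*}$. Square summability excludes poles in the closed unit disc. The method is therefore stable at $\lambda_*$, and maximality forces $\kappa(\lambda_*)=0$.

(ii) In the scalar problem, the prediction $y$ at the start of a round is updated to $y+e(\bar\xi-y)$, where $\bar\xi$ is the mean of $n$ fresh targets. For Reptile $e=\eta(1-(1-\lambda)^H)$, and for FO-MAML $e=\eta\lambda(1-\lambda)$. The method is stable when $0<e<2$, and then $\mathbb Ey^2=e/(n(2-e))$.

After $j$ inner steps, the residual is $(1-\lambda)^j(\xi-y)$. Thus $\lambda\kappa(\lambda)$ is the average of
$$(1-\lambda)^j-(1-\lambda)^{2j}(1+\mathbb Ey^2),$$
taken over $0\le j<H$ for Reptile, and at $j=1$ for FO-MAML. If $e$ reaches $2$ on $(0,1]$, this tends to $-\infty$, so $\kappa$ has an earlier zero in the stable range. Otherwise Reptile is stable on $(0,1]$ with $\kappa(1)<0$, and FO-MAML is stable on $(0,1)$ with $\kappa(\lambda)\to0$ as $\lambda\uparrow1$. ∎

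**Lemma 3.** *For $Q$ uniform on $\mathcal O^{d\times p}$ with $p\ge k$, the $k$-th singular value of $B_*^\top Q$ is at least $c(\delta/d)^2$ with probability at least $1-\delta/2$.*

*Proof.* The first $k$ columns have the law of $(G^\top G)^{-1/2}G_1^\top$, where $G$ is a $d\times k$ Gaussian matrix and $G_1$ is its top square block. The distance from a row of $G_1$ to the span of the others is distributed as $|\mathcal N(0,1)|$. Hence $\|G_1^{-1}\|\le4k^{3/2}/\delta$ except with probability $\delta/4$. Also $\|G\|_F^2\le4dk/\delta$ except with probability $\delta/4$. ∎

## B The Mean Flow

After rescaling, all our models have the form
$$v_t=\sum_{s<t}h(t,s)g_s,\qquad \varphi_t=\varphi_0+\varepsilon\sum_{s<t}h'(t,s)G_s.$$
With residuals $r_{s,j}=y_{s,j}-\langle v_s,F_{\varphi_s}(x_{s,j})\rangle$, the negative gradients are
$$g_s=\frac1m\sum_jr_{s,j}F_{\varphi_s}(x_{s,j}),\qquad G_s=\frac1m\sum_jr_{s,j}\nabla_\varphi\langle v_s,F_{\varphi_s}(x_{s,j})\rangle-\omega\varphi_s.$$
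In the linear setting, take $\varphi=b=\sqrt\alpha B$, $F=b^\top x$, $v=w/\sqrt\alpha$ and $\varepsilon=\alpha^2$. For whitened features, take $F=\sqrt\lambda\,\Phi$, $v=w/\sqrt\lambda$ and $\omega=0$.

Let $S=\mathbb EF_\varphi F_\varphi^\top$ and $U=\mathbb EF_\varphi F_*^\top$. Write $\Gamma_S(t,s)$ for the polynomial $\Gamma_\lambda(t,s)$ evaluated at $S$, and set
$$\Psi^0=\operatorname{Av}_t\sum_{s,s'<t}\rho(s,s')\,\Gamma_S(t,s)\,UC_*U^\top\,\Gamma_S(t,s')\succeq0.$$
If $Sy=\lambda y$, the definition of $q$ gives
$$y^\top\Psi^0y=\frac{q(\lambda)}{\lambda}\,y^\top UC_*U^\top y.\tag{6}$$

**Lemma 4 (Mean flow).** *Let the method be stable on $(0,\Lambda]$. Let $\Omega\subset\mathbb R^D$ be open and $N\ge\max(2,D,p,T)$. Assume that on $\Omega$:*

1. *$\|\varphi\|\le N$ and $N^{-1}I\preceq S\preceq\Lambda I$;*
2. *$\|\langle u,F_\varphi\rangle\|_{L^{16}}\le K\|\langle u,F_\varphi\rangle\|_{L^2}$ for all $u$, and $\|F_*\|_{L^{16}}\le K$;*
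3. *$F_*$, $F_\varphi$ and the first two derivatives of $F_\varphi$ are bounded by a function $Z(x)$ with $\mathbb E\exp((Z/N)^c)\le2$.*

*There is a constant $K_0$, independent of $N$ and $m$, with the following property. Suppose $\operatorname{tr}S\le m/K_0$ on $\Omega$, $\varepsilon\le N^{-K_0}$, and $\varphi_0$ is farther than $2/N$ from $\Omega^c$. Put $\zeta=\varepsilon^{1/20}$.*

*With probability at least $1-\zeta$, there is a Lipschitz curve $\varphi:[0,T']\to\Omega$ starting at $\varphi_0$ such that $\|\varphi_t-\varphi(\bar\beta\varepsilon t)\|\le\zeta$ for $\bar\beta\varepsilon t\le T'$, and almost everywhere*
$$\dot\varphi=\nabla_{\varphi'}\Big[\operatorname{tr}\big(U(\varphi')C_*U^\top a(S)\big)-\tfrac12\operatorname{tr}\big(S(\varphi')(\Psi^0+\Xi)\big)\Big]_{\varphi'=\varphi}-\omega\varphi+O(\zeta).\tag{7}$$
*Here $\Xi$ depends on time and satisfies $0\preceq\Xi\preceq(K/m)I$. Either $T'=T$, or $T'<T$ and $\varphi(T')$ is within $2/N$ of $\Omega^c$.*

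*Proof.* Write $\mathfrak p$ for any factor polynomial in $N$ and $\log(1/\varepsilon)$. Set $R=\varepsilon^{-1/6}$ and $M=\lceil KN\log(1/\varepsilon)\rceil$ with $K$ large. There are at most $\mathfrak p/\varepsilon$ steps. Let $\mathcal F_t$ be generated by the tasks and data before step $t$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the entire task sequence.

*Step 1: bounding the data.* The $L^j$ norm of a batch average of $Z(x)^2+z^2$ is at most $N^2(Kj)^K$. Taking $j=\lceil10\log(1/\varepsilon)\rceil$ shows that this average is at most $\mathfrak p$, except with probability $\varepsilon^{10}$. Condition every batch on this event. The batches remain independent of each other and of the tasks.

When $\varphi_t\in\Omega$ and $\|v_t\|\le R$, this conditioning shifts the means of $g_t$ and $G_t$ by $O(\varepsilon^4)$. Thus, with $U_t=U(\varphi_t)$ and $S_t=S(\varphi_t)$,
$$g_t=U_t\theta_t-S_tv_t+\nu_t+O(\varepsilon^4),\qquad \mathbb E[\nu_t\mid\mathcal G_t]=0,\qquad\|\nu_t\|\le\mathfrak pR.$$
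Similarly, $\|G_t\|\le\mathfrak pR^2$ and $\mathbb E[G_t\mid\mathcal G_t]=\bar G_t+O(\varepsilon^4)$, where
$$\bar G_t=\nabla_\varphi\big[v_t^\top U(\varphi)\theta_t-\tfrac12v_t^\top S(\varphi)v_t\big]_{\varphi=\varphi_t}-\omega\varphi_t.$$

We use Burkholder's inequality [5] in the form $\|\sum X_s\|_{L^8}^2\le K\sum\|X_s\|_{L^8}^2$, valid for martingale differences in a Euclidean space of any dimension. Applied within a batch, together with Hölder's inequality and condition 2, it gives
$$\|\langle u,\nu_t\rangle\|_{L^8(\cdot\mid\mathcal G_t)}\le Km^{-1/2}\,\|S_t^{1/2}u\|\,\big(1+\|S_t^{1/2}v_t\|\big).\tag{8}$$

*Step 2: stopping and freezing.* Let $t_*$ be the first time at which $\|v_t\|>R$ or $\varphi_t$ is within $1/N$ of $\Omega^c$. From $t_*$ on, use an auxiliary process with $\varphi_t=\varphi_{t_*-1}$, $\nu_t=0$ and $g_t=U_t\theta_t-S_tv_t$. Its head agrees with the true head through time $t_*$. At all times, (8) holds and $\|\varphi_{t+1}-\varphi_t\|\le\varepsilon\mathfrak pR^2$.

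For any reference time $t_0$, put $S=S_{t_0}$ and $U=U_{t_0}$. Solving the triangular system for $v$ gives the pathwise identity
$$v_t=\sum_{0\le s<t}\Gamma_S(t,s)(U\theta_s+\nu_s+e_s),\qquad \|e_s\|\le\varepsilon\mathfrak pR^2(1+|s-t_0|)(1+\|v_s\|).$$
Take $t_0=t$. Then (5) and induction give $\|v_t\|\le\mathfrak pR$ for all $t$, because $\varepsilon\mathfrak pR^2\le1/2$. Consequently, for $t_0\le t\le t_0+M$,
$$v_t=\underbrace{\sum_{s=t_0}^{t-1}\Gamma_S(t,s)U\theta_s}_{v^\theta_t}+\underbrace{\sum_{s=t_0}^{t-1}\Gamma_S(t,s)\nu_s}_{v_t^\nu}+O\big(\mathfrak pRe^{-c(t-t_0)/N}+\mathfrak p\varepsilon^{1/2}\big).\tag{9}$$
The exponential term is absent when $t_0=0$. Within this window, $S_s\preceq2S$.

*Step 3: a dimension-free bound on the head.* Let $(\lambda_i,y_i)$ be orthonormal eigenpairs of $S$. By (5) and Bessel's inequality,
$$\|S^{1/2}v_t^\theta\|^2\le K\sum_i\|U^\top y_i\|^2/\lambda_i=K\operatorname{tr}(U^\top S^{-1}U)\le Kk.$$
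Let $X_t$ be the squared $L^8$ norm of $S^{1/2}v_t$, conditional on $\mathcal F_{t_0}$. Apply Burkholder's inequality to $S^{1/2}v_t^\nu$, and (8) to each coordinate of each summand. This gives
$$X_t\le K+\mathfrak pR^2e^{-c(t-t_0)/N}+\frac Km\sum_{s=t_0}^{t-1}\|S\Gamma_S(t,s)\|_F^2(1+X_s).$$
Since $\lambda_i\ge1/N$, (5) yields
$$\sum_s\|S\Gamma_S(t,s)\|_F^2\,e^{c(t-s)/N}\le K\sum_i\lambda_i^2\sum_{j\ge1}e^{-c\lambda_ij}\le K\operatorname{tr}S.$$
After multiplication by $K/m$, this is at most $1/2$ if $K_0$ is large. Induction on $t$ gives
$$X_t\le K+\mathfrak pR^2e^{-c(t-t_0)/N},\tag{10}$$
again without the exponential term when $t_0=0$. Choosing $t_0=\max(0,t-M)$ shows that $\mathbb E\|v_t\|^8\le\mathfrak p$. A union bound shows that $\|v_t\|\le R$ throughout, except with probability $\mathfrak p\varepsilon^{-1}R^{-8}=\mathfrak p\varepsilon^{1/3}$.

*Step 4: the conditional drift.* Let $t_0=t-M\ge0$. In $\bar G_t$, replace $\varphi_t$ by $\varphi_{t_0}$ and $v_t$ by $v_t^\theta+v_t^\nu$. By (9), this costs $O(\mathfrak p\varepsilon^{1/3})$.

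Since $\mathbb E[v_t^\nu\mid\mathcal G_{t_0}]=0$, the terms linear in $v_t^\nu$ have zero mean given $\mathcal F_{t_0}$. By (5), (8) and (10),
$$0\preceq\Xi_t:=\mathbb E[v^\nu_tv_t^{\nu\top}\mid\mathcal F_{t_0}]\preceq\frac Km\sum_s(1+X_s)\,S\,\Gamma_S(t,s)^2\preceq\frac KmI.$$

In the remaining terms, Assumption 1 lets us replace $\mathbb E[\theta_s\theta_{s'}^\top\mid\mathcal F_{t_0}]$ by $\rho(s,s')C_*$. We then extend the sums to $-\infty$. Both changes cost $O(\mathfrak pe^{-cM/N})$.

The resulting expression is periodic in $t$. It is also locally $\mathfrak p$-Lipschitz in $\varphi_{t_0}$, by the kernel identity $\Gamma_S-\Gamma_{S'}=\Gamma_S(S'-S)\Gamma_{S'}$. Therefore the $\beta$-weighted average of $\mathbb E[\bar G_t\mid\mathcal F_{t-M}]$ over a period equals the drift in (7), with $\Xi$ the weighted average of the $\Xi_t$, up to $O(\mathfrak p\varepsilon^{1/3})$.

*Step 5: summation.* Let the curve be piecewise linear, with this average as its velocity on each period. On periods beginning before step $M$, use the drift at $\varphi_0$ with $\Xi=0$. For $t\le t_*$, the true iterates satisfy
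$$\varphi_t=\varphi_0+\varepsilon\sum_{s<t}\beta_sG_s+O(\varepsilon\mathfrak pR^2).$$
Up to $O(\varepsilon\mathfrak pR^2)$, their difference from the curve is
$$\varepsilon\sum_{s<t}\beta_s\big(G_s-\mathbb E[G_s\mid\mathcal G_s]\big)+\varepsilon\sum_{M\le s<t}\beta_s\big(\bar G_s-\mathbb E[\bar G_s\mid\mathcal F_{s-M}]\big).$$
The first sum, stopped at $t_*$, is a martingale. The second splits into $M+1$ martingales according to $s$ modulo $M+1$. All increments are at most $\varepsilon\mathfrak pR^2$. Doob's inequality bounds the expected maximum by $\mathfrak p\varepsilon^{1/2}R^2=\mathfrak p\varepsilon^{1/6}$.

The difference is thus at most $\varepsilon^{1/12}$, except with probability $\mathfrak p\varepsilon^{1/12}$. Evaluating the drift on the curve then costs $O(\mathfrak p\varepsilon^{1/12})$. Take $T'=\min(T,\bar\beta\varepsilon t_*)$. By Step 3, an early stop can only be caused by proximity to $\Omega^c$. For $K_0$ large, all errors and the total failure probability are at most $\zeta$. ∎

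## C Linear Networks

Here $S=b^\top b$ and $U=b^\top B_*$. Writing $\sigma$ for the time along the curve, (7) becomes
$$\dot b=Cb\,a(S)-b\Psi+O(\zeta),\qquad\Psi=\Psi^0+\Xi+\omega I.\tag{11}$$

For a Lipschitz curve of symmetric matrices, at almost every time there is an orthonormal eigenbasis in which the ordered eigenvalues satisfy $\dot\lambda_i=y_i^\top\dot Sy_i$. Put $z_i=by_i/\sqrt{\lambda_i}$ and $C_{ii}=z_i^\top Cz_i$. By (6),
$$\frac{d}{d\sigma}\log\lambda_i=2\big[\kappa(\lambda_i)C_{ii}-y_i^\top\Xi y_i-\omega\big]+\mathrm{err}.\tag{12}$$
The projector $\Pi$ onto $\operatorname{col}(b)$ satisfies
$$\dot\Pi=(I-\Pi)C\hat A+\hat AC(I-\Pi)+\mathrm{err},\qquad\hat A=\sum_ia(\lambda_i)z_iz_i^\top.\tag{13}$$
Here and below, $\mathrm{err}$ denotes a term of size at most $\zeta N^Ke^{KT}$. In particular, $|\frac d{d\sigma}\log\lambda_i|\le K_1$ for a constant $K_1$.

We apply Lemma 4 on
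$$\Omega=\{b:\ \tfrac12\lambda_0e^{-K_1T}I\prec S\prec\Lambda I,\ \operatorname{tr}S<\mathfrak t\},$$
where the constants $\Lambda$ and $\mathfrak t\le m/K_0$ are chosen in each proof. Conditions 1–3 hold by sub-Gaussianity, with $N$ a large polynomial in $d/\delta$, $1/\lambda_0$ and $e^T$.

The bound on $\frac d{d\sigma}\log\lambda_i$ keeps the curve away from the lower boundary of $\Omega$. Each proof below keeps it away from the other two boundaries, so $T'=T$. When $T=O(\log(d/\delta))$ and $\lambda_0=(\delta/d)^{c_1}$, a large enough $c_2$ in (2) makes $\mathrm{err}$ smaller than any prescribed power of $\delta/d$. Conclusions about the curve then transfer to the iterates.

**Proof of Theorem 1.** We allow any $p\ge k$, for later use. Take $\Lambda$ small and $\mathfrak t=1/K_0$. Since $\operatorname{tr}S\le d\lambda_0e^{K_1T}$, the curve stays well inside $\Omega$ when $\lambda_0$ is small.

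By Lemma 1, $\hat A=a_0\Pi+O(\lambda_0e^{K_1T})$. Let $\Pi^\circ(\sigma)$ project onto $\operatorname{col}(e^{a_0C\sigma}Q)$. It solves Oja's equation
$$\dot\Pi^\circ=a_0(C\Pi^\circ+\Pi^\circ C-2\Pi^\circ C\Pi^\circ).$$
The right side is $K$-Lipschitz on the spectral unit ball. Comparing with (13), Grönwall's inequality gives
$$\|\Pi-\Pi^\circ\|\le K\lambda_0e^{KT}+\mathrm{err}\quad\text{on }[0,T].\tag{14}$$

Suppose $a_0>0$ and the event of Lemma 3 holds. For a unit vector $u\in\operatorname{col}(B_*)$, choose $y$ with
$$B_*^\top Qy=e^{-a_0C_*T}B_*^\top u,\qquad\|y\|\le K(d/\delta)^2e^{-a_0c_{\min}T}.$$
Then $\|e^{a_0CT}Qy-u\|\le\|y\|$. Taking $T=K\log(d/\delta)$, and then $c_1$ large in (14), proves (a).

Suppose $a_0\le0$ and $p=k$. The tangent of the largest principal angle of $\Pi^\circ(\sigma)$ is
$$\big\|B_{*,\perp}^\top Q(B_*^\top Q)^{-1}e^{-a_0C_*\sigma}\big\|.$$
This is at least its initial value, because $e^{-a_0C_*\sigma}\succeq I$. Now (14) proves (b). ∎

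**Proof of Theorem 2(a).** Fix $\ell'\in(\ell,\lambda_*)$ and let $\gamma=\inf_{(0,\ell']}\kappa>0$. Require $k\omega\le\gamma c_{\min}/16$.

If $\omega>0$, use regularity to choose $\bar\lambda\in(\ell',\lambda_*)$ with $c_{\max}\kappa(\bar\lambda)\le\omega$. If $\omega=0$, take $\bar\lambda=\lambda_*$. Choose $\Lambda>\bar\lambda$ with stability on $(0,\Lambda]$, and set $\mathfrak t=k\Lambda+2$. Finally, take $m_0\ge K_0\mathfrak t$ large enough that
$$k(\|\Xi\|+\omega)\le\gamma c_{\min}/8.\tag{15}$$

*Step 1: upper bounds.* Put $b_\perp=B_{*,\perp}^\top b$. By (11), $\dot b_\perp=-b_\perp\Psi+O(\zeta)$. Since $\Psi\succeq0$, we have $\|b_\perp\|^2\le2\lambda_0$ throughout. Thus $\operatorname{tr}S\le k\Lambda+2d\lambda_0\le\mathfrak t-1$.

When $\lambda_1>\bar\lambda$, equation (12) and the Lipschitz continuity of $\kappa$ give $\dot\lambda_1\le K(\lambda_1-\bar\lambda)+\mathrm{err}$. Therefore $\lambda_1\le\bar\lambda+\mathrm{err}$ throughout. In particular,
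$$a(\lambda_i)\ge\kappa(\lambda_i)\ge-\mathrm{err}\quad\text{for all }i.\tag{16}$$

*Step 2: the column space.* Since $a_0\ge\kappa_0>0$, the proof of Theorem 1 gives a time $T_1=K\log(d/\delta)$ at which $\operatorname{tr}(C(I-\Pi))\le c_{\min}/4$, provided $c_1$ is large. By (13) and (16),
$$\frac d{d\sigma}\operatorname{tr}(C\Pi)=2\operatorname{tr}\big(C(I-\Pi)C\hat A\big)+\mathrm{err}\ge-\mathrm{err}.$$
Hence $\operatorname{tr}(C\Pi)\ge\operatorname{tr}C-c_{\min}/2$ on $[T_1,T]$. Ky Fan's inequality gives $\sum_{i<k}C_{ii}\le\operatorname{tr}C-c_{\min}$. It follows that
$$\sum_{i\ge k}C_{ii}\ge c_{\min}/2\quad\text{on }[T_1,T].\tag{17}$$

*Step 3: growth.* The matrix $S-b_\perp^\top b_\perp$ is positive semidefinite of rank at most $k$. So $\lambda_{i+k}\le\lambda_i^\perp\le\lambda_i$ for $i\le p-k$, and the potential (4) satisfies
$$k\log\lambda_p\le\mathcal D\le k\log\Lambda.\tag{18}$$
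Let $J$ project onto the top $p-k$ eigenvectors of $b_\perp^\top b_\perp$, chosen as before (12). Then $\frac d{d\sigma}\sum_{i\le p-k}\log\lambda_i^\perp=-2\operatorname{tr}(\Psi J)+\mathrm{err}$. Together with (11), this gives
$$\dot{\mathcal D}=2\sum_ia(\lambda_i)C_{ii}-2\operatorname{tr}\big(\Psi(I-J)\big)+\mathrm{err}.$$
The projector $I-J$ has rank $k$. Also, $\operatorname{tr}(\Psi^0(I-J))\le\operatorname{tr}\Psi^0=\sum_iq(\lambda_i)C_{ii}$ by (6). Therefore
$$\dot{\mathcal D}\ge2\sum_i\kappa(\lambda_i)C_{ii}-2k(\|\Xi\|+\omega)-\mathrm{err}.$$
While $\sigma\ge T_1$ and $\lambda_k\le\ell'$, inequalities (15)–(17) give $\dot{\mathcal D}\ge\gamma c_{\min}/2$. Since $\lambda_p(T_1)\ge\lambda_0e^{-K_1T_1}$, (18) shows that $\lambda_k$ reaches $\ell'$ by a time $T=O(T_1+\log(1/\lambda_0))$. This fixes $c_3$.

*Step 4: persistence.* Whenever $\lambda_k\in[\ell'/2,\ell']$, Step 1 gives $\|B_{*,\perp}^\top z_k\|^2\le4\lambda_0/\ell'\le1/2$. Then $C_{kk}\ge c_{\min}/2$, and (12) and (15) give $\dot\lambda_k>0$. Thus $\lambda_k\ge\ell'$ from the time it first reaches that value.

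By Weyl's inequality, the eigenvalues of $B_*^\top bb^\top B_*$ at time $T$ lie in $[\ell'-2\lambda_0,\ \lambda_*+\mathrm{err}]$. Also $\|b_\perp\|_F^2\le2d\lambda_0$. This proves the claim. ∎

**Proof of Theorem 2(b).** Take $\mathfrak t=1/K_0$, and take $\Lambda$ so small that $2\kappa_0\le\kappa\le\kappa_0/2$ on $(0,\Lambda]$. By (12), $\lambda_1\le\lambda_0+\mathrm{err}$. This proves the first bound and keeps the curve inside $\Omega$.

For the second bound, consider
$$\mathcal E=\log(\operatorname{tr}S/p)-\frac1p\log\det S.$$
It is nonnegative by the AM–GM inequality, and it starts at zero. By (12),
$$\dot{\mathcal E}\le-|\kappa_0|\frac{\sum_i\lambda_iC_{ii}}{\operatorname{tr}S}+\frac{4|\kappa_0|\operatorname{tr}C}{p}+2\|\Xi\|+\mathrm{err},$$
where the weight decay terms have cancelled. Integrate, and use $\sum_i\lambda_iC_{ii}\ge c_{\min}\|B_*^\top b\|_F^2$ and $\|\Xi\|\le K/m$. ∎

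## D Whitened Networks

**Proof of Theorem 3.** Put $U_0=\mathbb E\Phi_\varphi F_*^\top$. Since the features are orthonormal,
$$E=\operatorname{tr}C_*-2\mathcal L_{\rm MT}=\operatorname{tr}(U_0C_*U_0^\top).$$

In (a), $S=\lambda I$ and $U=\sqrt\lambda U_0$. Boundedness and whitening give the conditions of Lemma 4, and its trace condition is $\lambda\le m/(pK_0)$. Since $S$ does not depend on $\varphi$, the second term of (7) vanishes, including all of the noise. The first term is $\frac12\lambda a(\lambda)\nabla E=-\lambda a(\lambda)\nabla\mathcal L_{\rm MT}$. Grönwall's inequality, applied in a tube around the solution of (3), finishes the proof.

In (b), take $F=g\Phi_\varphi$. Then $S=g^2I$, $U=gU_0$ and $\Psi^0=q(\lambda)U_0C_*U_0^\top$. The $\varphi$-component of (7) is as before. The $g$-component is
$$\dot g=g\big(a(\lambda)E-q(\lambda)E-\operatorname{tr}\Xi\big)+O(\zeta).$$
Since $\operatorname{tr}\Xi=O(1/m)$, Grönwall's inequality applies again. ∎

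**Proof of Corollary 1.** The objective depends only on $\operatorname{col}(B)$, so $B^\top\nabla\mathcal L_{\rm MT}=0$. The flow therefore preserves $B^\top B=I$ and is an analytic gradient flow on the compact Grassmannian. Such a flow converges to a critical point [12].

Let $\Pi$ project onto $\operatorname{col}(\Sigma^{1/2}B)$. In these coordinates the objective is $\frac12\operatorname{tr}((I-\Pi)\tilde C)$, for a matrix $\tilde C\succeq0$ of rank $k$. Its critical points are the invariant subspaces of $\tilde C$. A nonoptimal one contains a null vector of $\tilde C$ and is orthogonal to an eigenvector with positive eigenvalue. Rotating the first vector toward the second gives strictly negative curvature.

For a diffeomorphism, the set of points converging to fixed points with an eigenvalue of modulus greater than one has measure zero [11]. Applying this to the time-one map of the flow proves the claim. ∎

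**Proof of Theorem 4.** Use Lemma 4 on $\Omega=\{B:\frac12I\prec B^\top B\prec2I\}$, with $N$ polynomial in $d$ and $T$. Condition 2 is Gaussian hypercontractivity. Condition 3 holds with $Z$ a polynomial in $\|x\|$. As in Theorem 3,
$$\dot B=-\lambda a(\lambda)\nabla\mathcal L_{\rm MT}+O(\zeta).$$
The objective depends only on $\operatorname{col}(B)$. Hence $B^\top B=I+O(\zeta T)$, and the curve remains inside $\Omega$.

Write a task as $f(B_*^\top x)$. Let $A_0,\dots,A_L$ be the Hermite coefficient tensors of $f$, normalized so that $\mathbb Ef^2=\sum_j\|A_j\|_F^2$. Let $\Pi$ project onto $\operatorname{col}(B)$, and put $Y=B_*^\top\Pi B_*$.

The best predictor from $B^\top x$ is the conditional expectation. It applies $\Pi^{\otimes j}$ to the $j$-th Hermite tensor, so it has degree at most $L$ and lies in the span of the features. Therefore
$$\mathcal L_{\rm MT}=\text{const}-\tfrac12\mathcal J(Y),\qquad \mathcal J(Y)=\mathbb E_\theta\sum_{j=0}^L\langle A_j,Y^{\otimes j}A_j\rangle.$$

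Let $W=\nabla\mathcal J(Y)$, and let $y\in[0,1]$ be the least eigenvalue of $Y$. For a unit vector $u$,
$$u^\top Wu=\mathbb E_\theta\sum_{j\ge1}j\big\langle A_j,(uu^\top\otimes Y^{\otimes(j-1)})A_j\big\rangle\ \ge\ y^{L-1}\,\mathbb E_\theta\mathbb E(\partial_uf)^2\ \ge\ cy^{L-1}.$$
The last step uses Assumption 2 and $C_*\succ0$.

Differentiating the projector gives $-\nabla\mathcal L_{\rm MT}=(I-\Pi)B_*WB_*^\top B(B^\top B)^{-1}$. Hence, for $T\ge1$,
$$\dot Y=\lambda a(\lambda)\big[(I-Y)WY+YW(I-Y)\big]+O(\zeta T).$$
At almost every time, for a unit eigenvector $u$ belonging to $y$,
$$\dot y=2\lambda a(\lambda)\,y(1-y)\,u^\top Wu+O(\zeta T).$$
Note that $\operatorname{dist}(B,B_*)^2=1-y$. If $a(\lambda)\le0$, then $y\le y(0)+O(\zeta T^2)$, which proves (b).

If $a(\lambda)>0$, then $\dot y\ge cy^L(1-y)-O(\zeta T)$. Lemma 3, with $r$ in place of $k$, gives $y(0)\ge c(\delta/d)^4$ with probability at least $1-\delta/2$. For $\varepsilon$ a small enough power of $\delta/d$, we therefore have $\dot y\ge c\delta^2(\delta/d)^{4L}$ whenever $y(0)/2\le y\le1-\delta^2/4$. Thus $y$ reaches $1-\delta^2/4$ within time polynomial in $d/\delta$ and does not fall below it afterwards. This proves (a). ∎
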